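# The Statistical Price of Hard Constraints in Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator samples are needed to compete with the exact optimum of an average-reward weakly coupled MDP. There are $N$ heterogeneous arms, each with $S$ states, $A$ actions, and mixing time at most $\tau$ under every stationary policy. Without constraints, $\tilde O(\tau/\varepsilon^2)$ samples per state-action pair per arm suffice. We show that per-period budget constraints raise the worst case to $\tilde\Theta(S\tau^2/\varepsilon^2)$ for every $N\ge2$. No factor depends on $N$ or on the number of constraints.

This characterization is for periodic Markov policies and for $\varepsilon$ below a threshold independent of $N$. The matching lower bound requires $A\ge S$, requires $S$ and $\tau$ to be at least polylogarithmic in $S\tau$, and uses two constraints per pair of arms. A stationary policy can be learned at every accuracy with an extra factor $\tilde O(S)$. Our learners know a bound on $\tau$ and are not computationally efficient.

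## 1 Introduction

In a weakly coupled Markov decision process (WCMDP), $N$ arms move independently, but their actions draw on shared budgets in every period. Treating the system as one tabular MDP gives a sample bound exponential in $N$. Wu et al. [16, 17] obtained the first polynomial guarantee. With $n$ samples per state-action pair per arm, their plug-in ID policy has, with probability $1-\eta$, per-arm optimality gap

$$O\Big(N\sqrt{(S+\log(SAN/\eta))/n}\Big)+O\big(1/\sqrt N\big).$$

The second term comes from the planner and does not decrease with more data.

A polynomial bound leaves a basic question open. One arm with mixing time $\tau$ can be learned from $\tilde O(\tau/\varepsilon^2)$ samples per state-action pair [15]. *Do hard constraints make an arm statistically harder to learn, and if so, by exactly how much?*

**Our Contribution.** Under the mixing assumption of [16], the worst-case price of coupling is a factor $S\tau$, up to logarithms and in the regime of Theorem 1. Two arms with two constraints already pay this price, and further arms or constraints do not raise it.

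The upper bounds are governed by a single-arm *synchronization time* $H=\tilde O(S\tau^2)$. For all $n$, we learn a stationary policy with gap $\tilde O(\sqrt{HS/n})$. Once $n$ exceeds a polynomial in $H,S,A$, we learn a periodic policy with expected gap $O(\sqrt{H\log(SA)/n})$. Both gaps are measured against the exact $N$-armed optimum. The main tool is a concentration theorem: whatever the constraints, the optimal total reward fluctuates at most on the scale of $N$ independent arms with memory $H$.

## 2 Problem setup

Arm $i\in[N]$ has states $\mathcal S$, actions $\mathcal A$, kernel $p_i$, rewards $r_i\in[0,1]$, and costs $c_{k,i}\ge0$ for $k\in[K]$. We assume $S=|\mathcal S|\ge2$ and $A=|\mathcal A|\ge2$. The *passive* action $0$ has zero cost in every state. The feasible joint actions at $\boldsymbol s$ are

$$\mathcal F(\boldsymbol s)=\Big\{\boldsymbol a:\ \sum_i c_{k,i}(s_i,a_i)\le\alpha_kN\ \text{ for all }k\Big\},\qquad \alpha_k\ge 0.$$

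Write $R(\boldsymbol s,\boldsymbol a)=\sum_i r_i(s_i,a_i)$ and $P_{\boldsymbol s,\boldsymbol a}=\bigotimes_ip_i(\cdot\mid s_i,a_i)$. The upper bounds use one property of the constraints:

**(F)** Replacing one arm's state-action pair by $(s,0)$, for any $s$, preserves feasibility.

Throughout, $C$ and $c_0$ are positive absolute constants that may change from line to line. A function on $\mathcal S^N$ is *$L$-Lipschitz* if changing one coordinate changes it by at most $L$.

### 2.1 Policy and performance criterion

A *periodic* policy chooses a feasible action, possibly at random, from the current joint state and the time modulo a fixed period. Stationary policies have period one. We exclude unrestricted memory because it would let a policy do its learning during execution.

Let $\rho^\pi(\boldsymbol s_0)$ be the long-run average reward per arm, and $\rho^\star$ its maximum over all feasible policies. Theorem 3 implies that $\rho^\star$ does not depend on $\boldsymbol s_0$ in our setting.

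### 2.2 Synchronization time

Consider two copies of one arm. The *leader* $X_t$ follows any policy, which may be randomized and depend on the leader's own history. The *follower* $Y_t$ is passive until it meets the leader, and copies it afterwards. A *coupling rule* gives, for each action $b$ and states $x\ne y$, a coupling of $p_i(\cdot\mid x,b)$ and $p_i(\cdot\mid y,0)$.

**Definition 1.** The arm has *synchronization time at most $H\in\mathbb N_+$* if some coupling rule gives $\mathbb P(X_H\ne Y_H)\le1/4$ for all initial states and all leader policies.

Iterating gives $\mathbb P(X_{jH}\ne Y_{jH})\le4^{-j}$. If every row of the kernel overlaps every passive row in mass at least $\gamma$, one can take $H=\lceil2/\gamma\rceil$.

### 2.3 Learning under a generative model

The learner knows the rewards, costs and budgets. It receives $n$ independent samples from each row $p_i(\cdot\mid s,a)$ and outputs a periodic policy $\hat\pi$. The empirical kernels are denoted $\hat p_i$.

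## 3 Main result

**Assumption 1** (Unichain and uniform mixing [16]). Under every stationary single-arm policy, each arm has a unique stationary distribution. From every initial state, its law after $\tau$ steps is within $\ell_1$ distance $1/4$ of that distribution.

For given $N,S,A,\tau$, define the minimax gap

$$\mathfrak G_n=\sup_{K,r,c,\alpha}\ \inf_{\text{learners}}\ \sup_{p,\boldsymbol s_0}\ \mathbb E\big[\rho^\star-\rho^{\hat\pi}(\boldsymbol s_0)\big],$$

where $p$ ranges over kernels satisfying Assumption 1. Put $\Lambda=\log(S\tau)$.

**Theorem 1.**

(a) There is $n_0$, polynomial in $S,A,\tau$, such that for all $N$ and all $n\ge n_0$,
$$\mathfrak G_n\le C\,\tau\sqrt{S\Lambda\log(SA)/n}.$$

(b) If $N\ge2$, $A\ge3$, $S\ge C\Lambda$ and $\tau\ge C\Lambda^4$, then for all $n$,
$$\mathfrak G_n\ge c_0\min\Big\{1,\ \tau\Lambda^{-3}\sqrt{\min(S,A)/n}\Big\}.$$

The bounds match up to logarithms when $A\ge S$, and three actions already force quadratic dependence on $\tau$ in the sample complexity. The lower bound uses $K=2\lfloor N/2\rfloor$ constraints, each with budget $\alpha_kN=3$. It therefore does not address the limit $N\to\infty$ with $K$ and $\alpha$ fixed.

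Part (a) follows from Proposition 1 and Theorem 2(b).

**Proposition 1.** Under Assumption 1, every arm has synchronization time at most $CS\tau^2\Lambda$.

**Theorem 2.** Suppose every arm has synchronization time at most a known $H$. Let $N$, $K$, the costs and the budgets be arbitrary.

(a) For all $n\ge1$ and $\eta\in(0,1)$, Algorithm 1 returns a deterministic stationary policy such that, with probability at least $1-\eta$, for all $\boldsymbol s_0$,
$$\rho^\star-\rho^{\hat\pi}(\boldsymbol s_0)\le32\sqrt{H\bar\kappa},\qquad \bar\kappa=\frac2n\Big(S+\log(SA)+\frac{\log(1/\eta)}N\Big).$$

(b) If $n\ge2$ and $n\ge CH^3S^4A^2\log^2n$, some randomized learner returns a periodic policy, with period independent of $N$, such that
$$\mathbb E\Big[\rho^\star-\min_{\boldsymbol s_0}\rho^{\hat\pi}(\boldsymbol s_0)\Big]\le C\sqrt{H\log(SA)/n}.$$

We do not know whether stationary policies attain the rate in (b), or whether its threshold on $n$ can be removed.

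Both parts rest on a statement about planning. Define
$$\mathcal E_P^\lambda f=\lambda^{-1}\log\mathbb E_Pe^{\lambda f},\qquad \mathcal E^0_Pf=\mathbb E_Pf,$$
and
$$(\mathcal T_\lambda f)(\boldsymbol s)=\max_{\boldsymbol a\in\mathcal F(\boldsymbol s)}\big\{R(\boldsymbol s,\boldsymbol a)+\mathcal E^\lambda_{P_{\boldsymbol s,\boldsymbol a}}f\big\},\qquad V_T^\lambda=\mathcal T_\lambda^T\,0 .$$
By dynamic programming, $V^\lambda_T$ is the largest value of $\mathcal E^\lambda$ of the $T$-step total reward over all policies.

**Theorem 3.** Suppose every arm has synchronization time at most $H$, and $|\lambda|\le1/(16H)$. Then for every $T$, the function $V_T^\lambda$ is $2H$-Lipschitz and
$$\|V_T^\lambda-V_T^0\|_\infty\le4|\lambda|NH(T+H).$$

**Algorithm 1: Risk-averse planning with a Lipschitz certificate**

1. Set $\lambda=\min\{\sqrt{\bar\kappa/H},\,1/(32H)\}$. Let $\hat{\mathcal T}_{-\lambda}$ be the operator above for the kernels $\hat p_i$.
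2. Maximize $g\in\mathbb R$ over pairs $(g,h)$ such that $h$ is $2H$-Lipschitz and $h+g\le\hat{\mathcal T}_{-\lambda}h$.
3. For a maximizer $(\hat g,\hat h)$, return a policy attaining the maximum in $\hat{\mathcal T}_{-\lambda}\hat h$.

## 4 Technical Overview

**A Lyapunov function for each arm.** A Lipschitz bound alone permits variance $NH^2$ per step, whereas the sharp rate needs $NH$. For a value function $V$, consider the marginal value $g_i=V-\min_{s_i}V$ of arm $i$. The arm can always be made passive, so $g_i$ decreases by at most one per step in expectation. Since $0\le g_i\le2H$, its conditional variances average $O(H)$ over time. This argument survives exponential tilting, which yields Theorem 3.

**Transfer between models.** Risk-averse values are stable under model errors that are small *per arm*. This remains true when the joint true and empirical transition laws are almost singular, and it gives Theorem 2(a).

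**Removing the factor $S$.** A joint state-action pair carries at most $N\log(SA)$ nats. Under any prior, it therefore says little about the next simulator sample at a suitable sample size. The posterior-mean model then predicts well along an optimal trajectory. Periodic passive phases give the same property along the learner's trajectory, and minimax duality removes the prior.

**Why coupling has a price.** In the hard instance, two arms can remain active together by announcing their moves to each other. An arm that drops out can rejoin only if its partner guesses both the time and the place of its return. This takes about $S\tau^2$ steps, although each arm alone mixes in $\tau$ steps.

## A Related Work

For planning, [18] gives an efficient policy with gap $O(1/\sqrt N)$ for heterogeneous arms. Definition 1 adapts the synchronization idea of [8]. Coupling with a passive arm is used in [7] to prove that the bias of the mean-field control problem is Lipschitz. Lipschitz value functions also appear in [2], under further assumptions.

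For learning, [16, 17] are the closest works. Their algorithm is efficient and needs no knowledge of $\tau$, so our results improve only the statistical guarantee. Results for factored MDPs [10, 14] concern discounted or episodic objectives, and [14] treats the number of components as a logarithmic factor.

Several of our tools are classical. The total-variance argument for one MDP is from [3]. The comparison with a coordinatewise minimum, entropy tensorization and Herbst's argument are from the entropy method [5]. Algorithm 1 combines span-constrained planning [4] with the duality between risk sensitivity and robustness [6]. Appendix D uses information budgets as in [13], telescoping over conditioning as in [12], and minimax duality as in [9].

## B Proof of Theorem 3

The map $\mathcal E^\lambda$ is monotone, commutes with adding constants, and satisfies the tower property. If $Q\propto Pe^{\lambda f}$, then
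$$\mathcal E_P^\lambda f-\mathcal E_P^\lambda f'=\mathcal E_Q^{-\lambda}(f-f').\tag{1}$$

Put $L=2H$, so that $|\lambda|L\le1/8$. Fix $T$, write $v_t=V^\lambda_{T-t}$, and let $\pi_t$ attain the maximum in $v_t=\mathcal T_\lambda v_{t+1}$. The *tilted chain* $\boldsymbol X_t$ has transitions
$$Q_t\propto P_{\boldsymbol X_t,\pi_t(\boldsymbol X_t)}\,e^{\lambda v_{t+1}}.$$
Let $\mathcal I_{i,t}$ be the expected KL divergence, under this chain, of the law of $X_{i,t+1}$ given $(\boldsymbol X_t,\boldsymbol X_{-i,t+1})$ from the corresponding row of $p_i$.

**Lemma 1.** If $v_1,\dots,v_j$ are $L$-Lipschitz, then $\sum_{t<j}\mathcal I_{i,t}\le\lambda^2L(L+2j)$ for every arm $i$ and initial state.

*Proof.* The case $\lambda=0$ is immediate. Otherwise let $w_t(\boldsymbol s_{-i})=\min_zv_t(z,\boldsymbol s_{-i})$ and $g_t=v_t-w_t$. Then $g_t\in[0,L]$ for $1\le t\le j$.

Let $\boldsymbol a=\pi_t(\boldsymbol s)$. By (F), the action $(0,\boldsymbol a_{-i})$ is feasible at $(z,\boldsymbol s_{-i})$ for every $z$. Hence
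$$w_t(\boldsymbol s_{-i})\ge R(\boldsymbol s,\boldsymbol a)-1+\mathcal E^\lambda_{P_{\boldsymbol s,\boldsymbol a}}w_{t+1}.$$
Subtracting this from the equation for $v_t$ and using (1) gives
$$g_t(\boldsymbol s)\le1+\mathcal E_{Q_t}^{-\lambda}g_{t+1}.\tag{2}$$

Let $\psi(x)=(1-e^{-\lambda x})/\lambda$, $\ b=e^{1/8}$, and $U_t=\psi(g_t(\boldsymbol X_t))\in[0,bL]$. On $[0,L]$ we have $0<\psi'\le b$, and $\mathbb E_Q\psi(g)=\psi(\mathcal E_Q^{-\lambda}g)$. So (2) gives $\mathbb E[U_{t+1}\mid\boldsymbol X_t]\ge(U_t-b)_+$ for $1\le t<j$. Consequently,
$$\mathbb E\operatorname{Var}(U_{t+1}\mid\boldsymbol X_t)\le\mathbb EU_{t+1}^2-\mathbb EU_t^2+2b^2L.$$
For $t=0$, bound the variance by $\mathbb EU_1^2$. Summing yields
$$\sum_{t<j}\mathbb E\operatorname{Var}(U_{t+1}\mid\boldsymbol X_t)\le b^2L(L+2j).\tag{3}$$

Now condition on $\boldsymbol X_t$ and put $Z=e^{-\lambda g_{t+1}}=1-\lambda U_{t+1}\ge1/b$. The density of the row of $p_i$ with respect to the conditional law of $X_{i,t+1}$ is $Z/\mathbb E[Z\mid\boldsymbol X_{-i,t+1}]$. By Jensen's inequality and Taylor's theorem, the averaged KL divergence is at most
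$$\log\mathbb EZ-\mathbb E\log Z\le\tfrac12b^2\operatorname{Var}Z=\tfrac12b^2\lambda^2\operatorname{Var}U_{t+1}.$$
Combine this with (3) and $b^4\le2$. ∎

**The Lipschitz bound.** We use induction on $T$, so $v_1,\dots,v_T$ are $L$-Lipschitz. Let $\boldsymbol X_0$ and $\boldsymbol Y_0$ differ only in arm $i$. Run the tilted chain from $\boldsymbol X_0$. Let $\boldsymbol Y_t$ agree with it off arm $i$. Draw $Y_{i,t+1}$ from the conditional law, given $X_{i,t+1}$, prescribed by the coupling rule. After meeting, the two coordinates stay equal.

Put $\Delta_t=v_t(\boldsymbol X_t)-v_t(\boldsymbol Y_t)$. The follower's joint action is feasible by (F), and it earns at most one less than the leader's. Applying (1) to the coupled transition gives
$$\Delta_t\le1+\mathcal E^{-\lambda}[\Delta_{t+1}\mid\boldsymbol X_t,\boldsymbol Y_t].$$
If $T\le H$, this gives $\Delta_0\le H$. Otherwise, with $E=\{X_{i,H}\ne Y_{i,H}\}$,
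$$\Delta_0\le H+\mathcal E^{-\lambda}[L\mathbf 1_E]\le H+e^{1/8}L\,\mathbb P(E).\tag{4}$$

Define a reference process by drawing $X_{i,t+1}$ from its row of $p_i$, while keeping all conditional laws given $X_{i,t+1}$ unchanged. In that process, arm $i$ follows a policy that does not observe the follower. So $E$ has probability at most $1/4$ there.

By the chain rule, convexity and Lemma 1, the KL divergence of the tilted process from the reference process over $H$ steps is at most $\sum_{t<H}\mathcal I_{i,t}\le2\lambda^2L^2$. Pinsker's inequality gives $\mathbb P(E)\le1/4+1/8$. Since $\frac38e^{1/8}<\frac12$, (4) gives $\Delta_0\le L$.

**The dependence on $\lambda$.** Let $\Sigma$ be the total reward. For a deterministic Markov policy $\pi$ with path law $\mathbb P^\pi$, the function $J_\pi(\lambda)=\mathcal E^\lambda_{\mathbb P^\pi}\Sigma$ is smooth. For $\lambda\ne0$,
$$J_\pi'(\lambda)=\lambda^{-2}\,\mathrm{KL}(\mathbb Q^\pi\|\mathbb P^\pi),\qquad \mathbb Q^\pi\propto e^{\lambda\Sigma}\,\mathbb P^\pi.$$
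For the policy $(\pi_t)$, the product of the one-step densities telescopes, so $\mathbb Q^\pi$ is the tilted chain.

For any product measure $P=\bigotimes p_i$, the chain rule and convexity give
$$\mathrm{KL}(Q\|P)\le\sum_i\mathbb E_Q\,\mathrm{KL}\big(Q(\cdot\mid\boldsymbol X_{-i})\,\|\,p_i\big).$$
Lemma 1 therefore yields $0\le J'_\pi(\lambda)\le NL(L+2T)$ for this policy.

Finally, $V_T^\lambda(\boldsymbol s)$ is the maximum of finitely many functions $J_\pi(\lambda)$. It is absolutely continuous in $\lambda$, and almost everywhere its derivative equals that of any maximizer. Integrating from $0$ to $\lambda$ proves the theorem. ∎

For a finite MDP, $V_T^0(\boldsymbol s)/T$ converges to the optimal total gain [11, Ch. 9]. The Lipschitz bound thus shows that $\rho^\star$ is constant.

## C Proof of Theorem 2(a)

**Lemma 2.** Let $P=\bigotimes p_i$, $\ Q=\bigotimes q_i$, and $\delta=\sum_i\|\sqrt{p_i}-\sqrt{q_i}\|_2^2$. If $f$ is $L$-Lipschitz and $0<\lambda L\le\log2$, then
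$$\mathcal E_Q^{-\lambda}f\ge\mathcal E_P^{-2\lambda}f-3\delta/\lambda .$$

*Proof.* First take one coordinate. Let $F>0$ satisfy $\max F\le2\min F$, normalize $\mathbb E_pF=1$, and put $\sigma^2=\operatorname{Var}_pF$. With $e=\sqrt q-\sqrt p$, we have $q-p=2e\sqrt p+e^2$. Two applications of Cauchy–Schwarz give
$$\mathbb E_qF\le1+\delta+2\sqrt\delta\,\sigma\le\sqrt{(1+\delta)^2+4\delta}\,\sqrt{1+\sigma^2}\le\exp(3\delta)\,\|F\|_{L^2(p)}.$$

The function $F=\exp(-\lambda f)$ changes by a factor of at most two along each coordinate. Taking an $L^2$ norm over some coordinates preserves this property in the others. Induction on the number of coordinates gives $\mathbb E_QF\le\exp(3\delta)\|F\|_{L^2(P)}$, which is the claim. ∎

Let
$$\kappa=\frac1N\sum_i\max_{s,a}\big\|\sqrt{p_i(\cdot\mid s,a)}-\sqrt{\hat p_i(\cdot\mid s,a)}\big\|_2^2.$$
For the empirical law $\hat p$ of $n$ samples from a distribution $p$ on $S$ points, [1] proves $\mathbb Ee^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/n)^{-(S-1)}$ for $0\le t<n$. The squared Hellinger distance is at most the KL divergence, and the arms are independent. Hence $\mathbb Ee^{nN\kappa/2}\le(SA\,2^{S-1})^N$. By Markov's inequality, $\kappa\le\bar\kappa$ with probability at least $1-\eta$. We work on this event.

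Take any $g<N\rho^\star-8\lambda NH$. By Theorem 3, some $T\ge1$ has $V_T^{-2\lambda}\ge Tg$ at every state. The function
$$h=\max_{0\le t<T}\big(V_t^{-2\lambda}-tg\big)$$
is $2H$-Lipschitz, and
$$\mathcal T_{-2\lambda}h\ge g+\max_{1\le t\le T}\big(V_t^{-2\lambda}-tg\big)\ge g+h.$$
By Lemma 2, the pair $(g-3N\bar\kappa/\lambda,\,h)$ is feasible in Algorithm 1. The maximum there is attained, by compactness modulo constants. Thus
$$\hat g\ge N\big(\rho^\star-8\lambda H-3\bar\kappa/\lambda\big).$$

Next apply Jensen's inequality, and then Lemma 2 with parameter $\lambda/2$ and the two models exchanged. At every state, the action chosen by $\hat\pi$ satisfies
$$R+\mathbb E_P\hat h\ \ge\ R+\mathcal E_P^{-\lambda/2}\hat h\ \ge\ R+\mathcal E_{\hat P}^{-\lambda}\hat h-\frac{6N\bar\kappa}\lambda\ \ge\ \hat h+\hat g-\frac{6N\bar\kappa}\lambda .$$
Summing along the true trajectory shows that the gap is at most $8\lambda H+9\bar\kappa/\lambda$. This equals $17\sqrt{H\bar\kappa}$ when $\sqrt{H\bar\kappa}\le1/32$. Otherwise the claimed bound exceeds one. ∎

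## D Proof of Theorem 2(b)

Set
$$\ell=\log(SA),\quad B=H\lceil\log_2n\rceil,\quad T=\lceil B\sqrt{n/H}\rceil,\quad M=B+T,\quad\lambda=\sqrt{\ell/(Hn)}.$$
The assumption on $n$ gives $\lambda\le1/(32H)$.

**Step 1: Reduction to a prior.** For a deterministic policy of period $M$, define
$$\mathcal L(\pi,p)=\rho^\star(p)-\frac1{NM}\min_{\boldsymbol s}\mathbb E_p^\pi[\text{reward in one period started at }\boldsymbol s].$$
This bounds the gap from every initial state. There are finitely many maps from data sets to such policies, and the loss is bounded. By the minimax theorem, it suffices to find, for each finitely supported prior on admissible kernels, a learner with Bayes loss at most $C\sqrt{H\ell/n}$. Fix such a prior.

**Step 2: Choosing a sample size.** A *sweep* consists of one sample from every row $e=(i,s,a)$. Given $p$, let $\omega,\omega_1,\omega_2,\dots$ be independent sweeps. Those beyond $\omega_n$, and $\omega$ itself, are used only in the analysis. With $\mathsf H$ denoting Shannon entropy, put
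$$D_m=(\omega_1,\dots,\omega_m),\qquad\bar p^m_e=\mathbb E[p_e\mid D_m],\qquad F_m=\sum_e\mathsf H(\omega(e)\mid D_m).$$
The sequence
$$\Phi_m=F_m-\sum_e\mathsf H(\omega(e)\mid p)=\sum_e\mathbb E\,\mathrm{KL}(p_e\|\bar p_e^m)$$
is nonnegative and nonincreasing.

The posterior mean minimizes expected KL loss, so we may compare it with the add-one estimator $(n_z+1)/(m+S)$, where $n_z$ counts visits to $z$. Since $\mathbb E[1/(n_z+1)\mid p]\le1/((m+1)p_e(z))$, Jensen's inequality bounds that estimator's loss by $\log\frac{m+S}{m+1}$. Hence
$$\Phi_m\le NS^2A/(m+1).\tag{5}$$

Order the rows. Because they are independent given $p$, for every $j$,
$$\mathsf H(\omega\mid D_j)=\sum_e\mathsf H\big(\omega(e)\mid D_j,\omega_{j+1}({<}e)\big)\ge F_{j+1}.\tag{6}$$

Given $p$, draw $Y^\star=(\boldsymbol S^\star,\boldsymbol A^\star)$ from a stationary state-action distribution of an optimal stationary policy, independently of all sweeps. The chain rule gives
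$$\sum_mI(Y^\star;\omega\mid D_m)=\sum_mI(Y^\star;\omega_{m+1}\mid D_m)\le\mathsf H(Y^\star)\le N\ell .$$
By telescoping and (5), the sum of $F_m-F_{m+M+1}$ over $n/2\le m\le n$ is at most $2(M+1)NS^2A/n$. Some $m$ in that range therefore satisfies
$$F_m-F_{m+M+1}+I(Y^\star;\omega\mid D_m)\le\frac{2N\ell}n+\frac{4(M+1)NS^2A}{n^2}\le\frac{CN\ell}n.\tag{7}$$
The last step uses $M\le C\sqrt{Hn}\log n$ and the assumption on $n$. Fix this $m$ and write $\bar p=\bar p^m$.

**Step 3: The learner.** Let $\mathcal G$ be the set of arms whose kernel $\bar p_i$ has synchronization time at most $2H$.

Suppose every row of $\bar p_i$ is within total variation $\zeta=1/(32H)$ of the true row. Modifying the two coordinates by maximal couplings turns the true coupling rule into a rule for $\bar p_i$. Each step changes by at most $2\zeta$ in total variation. The probability of not meeting in $2H$ steps is then at most $1/16+4H\zeta<1/4$, so $i\in\mathcal G$. The Markov and Pinsker inequalities and (5) now give
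$$\mathbb E\big[N-|\mathcal G|\big]\le512H^2\Phi_m\le CN\sqrt{H/n}.\tag{8}$$

Let $\bar V_t^{\pm\lambda}$ be the value functions of the subsystem $\mathcal G$, with kernels $\bar p_i$ and the original budgets. In each period, the learner's policy keeps all arms passive for $B$ steps. It then runs the optimal $T$-step policy for $\bar V_T^{-\lambda}$, with the arms outside $\mathcal G$ passive.

**Step 4: Prediction along trajectories.** Let $Y$ be a random joint state-action pair, with $\omega$ independent of $(Y,D_m)$ given $p$. Define
$$\mathcal K(Y)=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(\omega\mid D_m,Y)\,\Big\|\,\bigotimes_e\bar p_e\Big)=F_m-\mathsf H(\omega\mid D_m,Y).$$
By (6) and (7), $\mathcal K(Y^\star)\le CN\ell/n$.

Next start one period of the learner's policy at the minimizing state in $\mathcal L$, which is a function of $(p,D_m)$. Let $\boldsymbol S_B$ be the state after the passive phase. Let $\boldsymbol U$ be the result of $B$ passive steps from a fixed state, driven by $\omega_{m+1},\dots,\omega_{m+B}$.

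Apply Definition 1 with a passive leader. It shows that we can construct $\boldsymbol S_B$, with its correct law given $(p,D_m)$, so that each coordinate differs from $\boldsymbol U$ with probability at most $4^{-B/H}\le n^{-2}$. Fano's inequality gives
$$\mathsf H(\boldsymbol S_B\mid D_{m+M})\le\mathsf H(\boldsymbol S_B\mid\boldsymbol U)\le CN\ell/n.$$

Drive the remaining $T$ steps by $\omega_{m+B+1},\dots,\omega_{m+M}$. Each state-action pair $Y_t$ of that phase is a function of $(D_{m+M},\boldsymbol S_B)$. Therefore
$$\mathsf H(\omega\mid D_m,Y_t)\ge\mathsf H(\omega\mid D_{m+M})-\mathsf H(\boldsymbol S_B\mid D_{m+M})\ge F_{m+M+1}-CN\ell/n.$$
By (7), $\mathcal K(Y_t)\le CN\ell/n$ as well.

**Step 5: Comparing rewards.** The Gibbs variational inequality states that
$$\mathcal E_Q^{-\lambda}f-\mathrm{KL}(\mu\|Q)/\lambda\ \le\ \mathbb E_\mu f\ \le\ \mathcal E_Q^{\lambda}f+\mathrm{KL}(\mu\|Q)/\lambda .$$
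Apply it conditionally on $(D_m,Y)$. Take $\mu$ to be the law of the next state of the arms in $\mathcal G$, and $Q$ its prediction under $\bar p$. That next state can be read off from $\omega$, so the expected divergence is at most $\mathcal K(Y)$.

The left inequality, summed along the learner's trajectory, gives
$$\mathbb E[\text{reward in the last }T\text{ steps}]\ge\mathbb E\bar V_T^{-\lambda}(\boldsymbol S_B)-CTN\ell/(n\lambda).$$

The restriction of $\boldsymbol A^\star$ to $\mathcal G$ is feasible. Given $(p,D_m)$, the successor of $Y^\star$ has the same law as $\boldsymbol S^\star$. The right inequality thus gives
$$\mathbb E\bar V_{t+1}^\lambda(\boldsymbol S^\star)\ge\mathbb E\bar V_t^\lambda(\boldsymbol S^\star)+N\,\mathbb E\rho^\star-\mathbb E\big[N-|\mathcal G|\big]-CN\ell/(n\lambda).$$

Finally, Theorem 3 for the subsystem gives
$$\bar V_T^{-\lambda}(\boldsymbol S_B)\ge\bar V_T^\lambda(\boldsymbol S^\star)-4NH-16\lambda NH(T+2H).$$
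Sum the preceding recursion over $t<T$, combine the three bounds, and use (8). The Bayes loss is at most
$$C\Big(\frac{B+H}T+\sqrt{\frac Hn}+\lambda H+\frac\ell{n\lambda}\Big)\le C\sqrt{H\ell/n}.\qquad∎$$

## E Proof of Proposition 1

Under any stationary policy, any two $\tau$-step laws are within total variation $1/4$. Let $\nu$ be the passive stationary distribution, and let $G=\{s:\nu(s)\ge1/(8S\tau)\}$. Then $\nu(G^c)\le1/(8\tau)$.

Consider a stationary policy that is passive on $G$. Started from $\nu$, it stays in $G$ at all times $0,\dots,\tau$ with probability at least $3/4$. From any state, it is therefore in $G$ at time $\tau$ with probability at least $1/2$.

Actions inside $G$ do not affect the hitting time of $G$. So every stationary policy hits $G$ in expected time at most $2\tau$. The same holds for all policies, since a stationary policy maximizes expected hitting time when all stationary policies reach the target [11, Ch. 7].

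Use the independent coupling, and let $t_0=\tau\lceil\log_4(16S\tau)\rceil$. At any time $t\ge t_0$, a passive chain occupies each $z\in G$ with probability at least $1/(16S\tau)$. By Markov's inequality, the leader visits $G$ during $[t_0,t_0+4\tau]$ with probability at least $1/2$. Consider the first such visit. By independence, the copies meet by time $t_0+4\tau$ with probability at least $1/(32S\tau)$. After $64S\tau$ such rounds, the failure probability is at most $e^{-2}<1/4$. ∎

## F Proof of Theorem 1(b)

### F.1 The instance

Set
$$d=\lceil3\Lambda\rceil,\quad M=\lfloor S/5\rfloor,\quad m=\min\{M,A-2\},\quad q=C_1d^3/\tau,\quad\delta=8q^2/m.$$
The absolute constant $C_1$ is fixed in F.2. Taking $C$ large in the hypotheses makes $qd$ and $(\log S)/M$ as small as needed, and ensures $d+1\le M$.

An arm has the following states:

- an *out* state $o$;
- *gates* $z_j$, *warning* states $w_j$ and *yield* states $y_j$, for $j\in[m]$;
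- *holding* states $g_b$, for $b\in[d]$;
- *waiting* states $u_l$, for $l\in[M]$.

Fix $\xi\in(0,1]$. Arm $i$ has unknown signs $\theta_{il}\in\{+,-\}$. Its *active* actions are listed below, and each earns reward one.

| State | Active action | Next state |
|---|---|---|
| $o$ | go | a uniform gate with probability $q$, otherwise $o$ |
| $z_j$ | go | $g_1$ |
| $g_b$ | hold | $g_{b+1}$ with probability $q$, otherwise $g_b$; here $g_{d+1}=o$ |
| $g_b$ | yield $j$ | $y_j$ |
| $y_j$ | go | a uniform waiting state |
| $u_l$ | $a\in\{+,-\}$ | a *leak* to $o$ with probability $\delta(1+\xi\mathbf 1\{a\ne\theta_{il}\})$; absent a leak, a uniform warning state with probability $q$, otherwise a uniform waiting state |
| $w_j$ | go | $z_j$ |

The passive action earns zero. It has the same transition as "go" at $o$ and at $w_j$, and leads to $o$ from all other states. Unlisted actions are copies of it. Any spare states have only passive actions.

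Group the arms into pairs. If $N$ is odd, the last arm has zero rewards and costs. Both arms of a pair may be active only in one of three *links*:

1. One arm is waiting and the other holds.
2. One arm is at $w_j$ and the other yields $j$.
3. One arm is at $z_j$ and the other is at $y_j$.

Two constraints per pair express this. Label the active state-action pairs of the two arms by numbers $\phi_1,\phi_2\in[0,1]$ that agree exactly on links. Charge the first arm $(1+\phi_1,2-\phi_1)$ and the second $(2-\phi_2,1+\phi_2)$, with budgets $(3,3)$. One active arm is always feasible, and two are feasible exactly when $\phi_1=\phi_2$.

### F.2 Each arm satisfies Assumption 1

Fix a stationary single-arm policy. From $o$, the time to the next gate is $\mathrm{Geom}(q)$. From a waiting state it is $1+\mathrm{Geom}(q)$, by conditioning on the first step and using induction. In both cases the gate reached is uniform and independent of the elapsed time.

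The chain therefore regenerates at these gate visits. Each cycle length is a $\mathrm{Geom}(q)$ variable plus an independent term of mean at most $d/q+4$. From any state, the first regeneration has mean time at most $Cd/q$.

A sum of $j$ independent $\mathrm{Geom}(q)$ variables is unimodal, with largest atom at most $Cq/\sqrt j$. Shifting it by one thus changes its law by at most that amount in total variation. For any two initial states, the laws of the $j$-th subsequent regeneration time consequently differ by at most $Cd/\sqrt j$. For $j=\lceil Cd^2\rceil$, this is at most $1/16$.

When these times agree, couple the chains from then on. By Markov's inequality, their laws at any time $t\ge Cd^3/q$ differ by at most $1/8$ in total variation. Choosing $C_1$ large gives Assumption 1.

### F.3 The optimal gain of a pair

Call a pair state *matched* if it admits a link. Write the optimal total gain of a pair as $1+\beta$. We show that
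$$\beta_0\le\beta\le1/2\tag{9}$$
for an absolute constant $\beta_0>0$.

*Upper bound.* Consider the long-run frequencies of any periodic policy, and let $x$ be the frequency of links of type 1. By flow balance, each arm has frequency at most $q$ for gates, for warnings, and for yields. Hence
$$\text{gain of the pair}\le1+x+4q.\tag{10}$$

At an unmatched state, some arm is passive and moves to $o$ or a gate. The next state is matched only if that arm reaches $z_j$ while its partner yields $j$. The passive arm was not at $w_j$, since the state would then have been matched. So it was at $o$, and it reaches $z_j$ with probability $q/m$.

The flow into matched states is therefore at most $2q^2/m$. The flow out is at least $\delta x$. Thus $x\le1/4$, and $\beta\le1/2$.

*Lower bound.* Use the policy that links whenever possible, with the correct sign. Linked play proceeds in rounds
$$(u,g_1)\to\dots\to(w_j,g_b)\to(z_j,y_j)\to(g_1,u),$$
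after which the roles are exchanged.

A round ends in a leak with probability at most $\delta/q$. The holder advances $d$ times, and so drops out, with probability at most $(2-q)^{-d}\le(2/3)^d\le\delta/q$. Each round has mean length at least $1/(3q)$. By Wald's identity, linked play from $(u,g_1)$ has mean duration at least $1/(6\delta)$. From any $(u,g_b)$, the first round succeeds with probability at least $1/4$. Hence
$$\mathbb E[\text{duration of linked play from }(u,g_b)]\ge1/(24\delta).\tag{11}$$

At unmatched states, keep the second arm passive. Keep the first arm active, yielding $1$ whenever it is in a holding state. It reaches a gate every $O(1/q)$ steps on average and is at $y_1$ two steps later. Except possibly on the first attempt, the second arm is then at $z_1$ with conditional probability at least $(1-q)q/m$. Linked play therefore resumes in expected time at most $Cm/q^2\le C/\delta$.

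This policy earns one per unmatched step and two per linked step, apart from a possible initial step at a spare state. This proves (9).

### F.4 A wrong sign costs order $\xi$

The optimal gain of the pair is constant, by F.2, Proposition 1 and Theorem 3. The optimality equation thus has a solution $h$ [11, Ch. 9], which we normalize by $h(o,o)=0$. For any policy and any stopping time $\sigma$ of finite mean,
$$h(\boldsymbol s)\ge\mathbb E\Big[\sum_{t<\sigma}(R_t-1-\beta)+h(\boldsymbol S_\sigma)\Big].$$
We use this inequality three times.

- Passive play reaches $(o,o)$ in $O(1)$ expected steps. So $h\ge-C$.
- From $(o,o)$ one can reach $(o,g_b)$ in $O(d/q)$ expected steps. Let the second arm enter at a gate and hold until $g_b$, and start again if the first arm is not then at $o$. So $h(o,g_b)\le Cd/q$.
- Linked play, (9) and (11) give $h(u,g_b)\ge1/(48\delta)-C$.

The same bounds hold with the arms exchanged.

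In a link of type 1, the wrong sign moves probability $\xi\delta$ from the waiting arm's non-leak outcome to $o$. Absent a leak, the pair remains at a state $(u,g_b)$ with probability at least $(1-q)^2$. The Bellman gap of the wrong sign is therefore at least
$$\xi\delta\Big(\frac{(1-q)^2}{48\delta}-\frac{Cd}q\Big)\ge\frac\xi{200},$$
because $\delta d/q\le8qd$ is small.

A pair's gain deficit equals the long-run average of its Bellman gaps, all of which are nonnegative. Let $x'$ be the frequency of links of type 1 with the wrong sign. Together with (10), we obtain
$$\text{deficit of the pair}\ge\max\{\beta_0-x-4q,\ \xi x'/200\}.\tag{12}$$
This holds even when the policy uses the states of other pairs, since each pair's frequencies satisfy its own flow equations.

### F.5 The signs cannot be inferred

Draw the signs independently and uniformly. Let $D$ contain the data and the learner's randomness. Only two rows per waiting state depend on the signs. For each such row, the two possible laws have KL divergence at most $2\delta\xi^2$. Thus $I(\theta;D)\le4NMn\delta\xi^2$.

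A policy might also store information in the arms' states. For $t\ge1$, let $\boldsymbol S_t^-$ be the joint state with the labels of waiting states erased. Those labels are freshly drawn, so they are uniform and independent given $(\theta,D,\boldsymbol S_t^-)$. Independence of the signs gives
$$\frac1{NM}\sum_{i,l}I(\theta_{il};D,\boldsymbol S_t^-)\le\frac{I(\theta;D)+N\log S}{NM}\le\iota:=4n\delta\xi^2+\frac{\log S}M .$$

Fix the label $l$ of arm $i$. The joint action is generated from $(D,\boldsymbol S_t^-)$ and independent randomness. If $\theta_{il}$ were independent of these, exactly half the probability of arm $i$ waiting in a link would fall on the wrong sign. By Pinsker's inequality, the actual probability differs from this by at most $\sqrt{I(\theta_{il};D,\boldsymbol S_t^-)/2}$.

Average over labels, pairs and time, and take expectations. Writing bars for the averages,
$$\bar x'\ge\bar x/2-C\sqrt\iota .$$

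Choose $\xi=\min\{1,c_0/\sqrt{n\delta}\}$, with $c_0$ small enough that $C\sqrt\iota\le\beta_0/8$. If $\bar x\le\beta_0/2$, then (12) gives an average deficit of at least $\beta_0/4$. Otherwise $\bar x'\ge\beta_0/8$, and (12) gives at least $\beta_0\xi/1600$.

There are at least $N/3$ pairs, so the expected per-arm gap is at least $c_0\xi$ for some choice of signs. Finally,
$$\frac1\delta=\frac{m\tau^2}{8C_1^2d^6}\ge c_0\,\frac{\min(S,A)\,\tau^2}{\Lambda^6},$$
which proves Theorem 1(b). ∎
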